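# BAYES MINIMAX AND ADMISSIBLE ESTIMATORS IN REGRESSION WITH NORMAL RANDOM REGRESSORS AND THEIR APPLICATION TO CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Stein's theorem on superharmonic priors for normal linear regression with $p\ge3$ normal random regressors and $m\ge p+2$ observations. If the regressor covariance and the error variance are known, every nonconstant prior that is superharmonic in the standardized coefficients gives a Bayes estimator dominating least squares in prediction risk. The corresponding statement for a fixed design is false. A known positive lower bound may replace the error variance. With no such bound, an explicitly damped Bayes estimator dominates. The results extend to an unknown regressor covariance, provided the estimator may use the point at which the prediction is made. For $m\ge p+4$ and an error variance that is known or has a known positive lower bound, the harmonic prior gives a rule that is both admissible and minimax. Under the corresponding conditions in simulation, it gives an unbiased control variate estimator that dominates the classical one and is admissible among translation equivariant estimators.

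*Key words and phrases:* Admissibility, minimax estimators, superharmonic priors, random regressors, control variates, variance reduction.

## 1. Introduction

This paper constructs Bayes estimators, including admissible ones, that improve on least squares when the regressors are random. It then applies them to Monte Carlo simulation. The model consists of independent pairs with

$$x_i\sim N_p(0,\Sigma),\qquad y_i\mid x_i\sim N(x_i'\beta,\sigma^2),\qquad i=1,\dots,m, \tag{1.1}$$

where $\Sigma$ is positive definite. Throughout, $p\ge3$ and $m\ge p+2$. Write $W=\sum x_ix_i'$, and let $b$ be the least squares estimator.

Stein (1960) showed that $b$ is inadmissible for prediction. Further dominating estimators are due to Baranchik (1973), Zidek (1978), Takada (1979) and Brown (1990). Tan and Gleser (1992) obtained a class for known $\Sigma$ and used it to reduce the variance of control variate estimators. They observed that even the positive-part rule is inadmissible, and they raised the problem of finding Bayes estimators that retain minimaxity. To our knowledge, no admissible estimator dominating $b$ has been exhibited in (1.1), even when $\Sigma$ and $\sigma^2$ are known.

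For a normal mean with identity covariance the answer is classical. Every superharmonic prior gives a minimax estimator (Stein (1981)), and the harmonic prior $|\theta|^{2-p}$ gives an admissible one (Brown (1971)). In (1.1), however, the conditional covariance $\sigma^2W^{-1}$ of $b$ is random and can be arbitrarily ill conditioned, and one prior must serve for all its values. Existing results do not overcome this difficulty.

- The priors of Berger (1976) and Maruyama and Strawderman (2005) depend on the covariance of the observation, which here is part of the data. So does the ensemble minimax prior of Maruyama *et al.* (2022).
- Admissibility results for scale mixtures of normals, such as those of Maruyama (2003), would concern the experiment in which $W$ has been discarded.
- Dicker (2011) proved that an adaptive ridge estimator dominates $b$ in sufficiently large samples when $p/m$ stays in a compact subset of $(0,1)$. That result does not address admissibility.

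Section 2 proves dominance for all superharmonic priors and all $m\ge p+2$. The covariance $\Sigma$ may be known or unknown, and a damping factor handles a completely unknown $\sigma^2$. We start from the known relation between quadratic risk and the derivative of the expected log marginal density (George *et al.* (2006), Kobayashi and Komaki (2008)). The new observation is that this expectation is superharmonic in each column of a square root of the noise covariance. An integration by parts in the spirit of Haff (1979) then gives the sign of the risk difference.

Section 3 proves admissibility for the harmonic prior when $m\ge p+4$ and $\sigma^2$ is known or bounded below. It also finds the size of the improvement in high dimensions. Section 4 treats control variates, and Section 5 discusses the scope of the results.

## 2. Minimax estimators

Let $\tilde x_1\sim N_p(0,\Sigma)$ be a new regressor, independent of the sample. The risk of an estimator $\delta$ is

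$$R(\delta)=E\{\tilde x_1'(\delta-\beta)\}^2. \tag{2.1}$$

We consider two cases, and define a matrix $S$ in each.

*Case K.* The matrix $\Sigma$ is known, and $S=\Sigma$. Our estimators do not use $\tilde x_1$, so that $R(\delta)=E(\delta-\beta)'\Sigma(\delta-\beta)$.

*Case U.* The matrix $\Sigma$ is unknown. We observe $N\ge1$ independent new regressors $\tilde x_1,\dots,\tilde x_N$ without responses, and $S=W+\sum\tilde x_j\tilde x_j'$. When $N=1$, the only extra observation is the point at which the prediction is wanted.

In both cases $R(b)=\sigma^2p/(m-p-1)$. For fixed $\Sigma$ and $\sigma^2$, the Bayes risk under $\beta\sim N(0,gI)$ is $E\tilde x_1'(W/\sigma^2+I/g)^{-1}\tilde x_1$, which increases to $R(b)$ as $g\to\infty$. Hence $b$, and every estimator dominating it, is minimax for $R/\sigma^2$.

Let $\pi$ be a positive, nonconstant superharmonic function on $\mathbb R^p$. In Case U it may also depend measurably on $S$. For $v>0$ define

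$$\delta_v=\frac{\int\beta\,\pi(S^{1/2}\beta)\,e^{-(\beta-b)'W(\beta-b)/2v}\,d\beta}{\int\pi(S^{1/2}\beta)\,e^{-(\beta-b)'W(\beta-b)/2v}\,d\beta}. \tag{2.2}$$

This is the posterior mean computed as if the error variance were $v$.

**THEOREM 2.1.** *In Cases K and U, $R(\delta_v)<R(b)$ for all $\beta$ and $\Sigma$ and all $\sigma^2\ge v$.*

To handle a completely unknown variance, split the residual sum of squares as $w=w_1+w_2$. Here $w_1\sim\sigma^2\chi^2_{k_1}$ and $w_2\sim\sigma^2\chi^2_{k_2}$ are independent, $k_1+k_2=m-p$, and $k_2\ge1$.

**THEOREM 2.2.** *Let $v$ be a positive constant or a positive function of $w_1$, such as $w_1/k_1$. Let $s=w_2/(k_2+2)$. In Cases K and U, the estimator*

$$\delta=b+\frac{2s}{s+v}\,(\delta_v-b) \tag{2.3}$$

*satisfies $R(\delta)<R(b)$ for all $\beta$, $\Sigma$ and $\sigma^2>0$.*

*Note.* For $k_1\ge1$, the split can be made by drawing $w_1/w$ from the beta distribution with parameters $k_1/2$ and $k_2/2$. Averaging (2.3) over this draw removes the randomization and does not increase the risk.

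**PROOF OF THEOREMS 2.1 AND 2.2.**

*Step 1: Canonical form.* Put

$$\theta=S^{1/2}\beta,\qquad t=S^{1/2}b,\qquad D=S^{1/2}W^{-1}S^{1/2}.$$

Given the regressors, $t\sim N(\theta,\sigma^2D)$. Let $f(t;V)$ be the convolution of $\pi$ with the $N(0,V)$ density, and let $\ell(t)=\log f(t;vD)$. Then

$$S^{1/2}\delta_v=t+vD\nabla\ell(t).$$

For our estimators, (2.1) equals $E(S^{1/2}\delta-\theta)'Q(S^{1/2}\delta-\theta)$. Here $Q=I$ in Case K, and $Q=(I-D^{-1})/N$ in Case U by exchangeability of the $\tilde x_j$.

To treat the two cases together, put $\epsilon=0$ and $N=p$ in Case K, and $\epsilon=1$ in Case U. Then $DQD$ is a positive constant multiple of $D(D-\epsilon I)$. By Lemma A.1, $D$ is independent of $S$ and may be represented as $D=\epsilon I_p+ZZ'$, where the $p\times N$ matrix $Z$ has density

$$\rho(Z)\propto|P|^{-(m+N)/2}\exp\Big\{-\frac{1-\epsilon}{2}\operatorname{tr}P^{-1}\Big\},\qquad P=\epsilon I_N+Z'Z. \tag{2.4}$$

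From now on we condition on $S$ and $v$. This fixes $\theta$ and $\pi$.

*Step 2: The risk as a derivative.* Let $E_D$ denote expectation over $t\sim N(\theta,\sigma^2D)$, and define

$$U(D)=E_D\log f(t;vD),\qquad H=E_D\nabla^2\ell,\qquad J=E_D\nabla\ell\,\nabla\ell'.$$

Lemma A.2 shows that $U$ is smooth on the positive definite matrices, and it justifies the Gaussian integrations by parts below. Let $\dot U$ be the symmetric gradient of $U$. Applying the heat equation to the density of $t$ and to $f$ gives

$$2\dot U=\sigma^2H+vE_D(\nabla^2f/f)=(\sigma^2+v)H+vJ. \tag{2.5}$$

In particular, $2\operatorname{tr}\dot U=(\sigma^2+v)E_D(\Delta f/f)-\sigma^2\operatorname{tr}J$. Lemma A.2 therefore yields

$$\operatorname{tr}\dot U<0,\qquad \dot U\succeq-\kappa D^{-1},\qquad \kappa=\frac{\sigma^2+v}{2v}. \tag{2.6}$$

Consider the estimator $b+c(\delta_v-b)$, and put $c_0=2\sigma^2/(\sigma^2+v)$. By Stein's identity and (2.5), its risk minus that of $b$, given $D$ and $c$, is

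$$\operatorname{tr}\{DQD(2cv\sigma^2H+c^2v^2J)\}
=2vcc_0\operatorname{tr}(DQD\dot U)+v^2c(c-c_0)\operatorname{tr}(DQDJ). \tag{2.7}$$

In Theorem 2.1 we have $c=1\le c_0$, so the last term is nonpositive. In Theorem 2.2, $c=2s/(s+v)$ is independent of $(t,D)$, and

$$c(c-c_0)=\frac{4v}{\sigma^2+v}\,\frac{s(s-\sigma^2)}{(s+v)^2}\le\frac{4v\,s(s-\sigma^2)}{(\sigma^2+v)^3}.$$

Since $Es(s-\sigma^2)=0$, the last term of (2.7) is nonpositive after averaging over $s$. Both theorems will thus follow from

$$E\operatorname{tr}\{\dot U D(D-\epsilon I)\}<0. \tag{2.8}$$

*Step 3: Superharmonicity in the columns.* Let $\Phi(Z)=U(\epsilon I+ZZ')$, defined on the open set $\Omega$ where $D$ is nonsingular. Write $\partial_{jk}=\partial/\partial Z_{jk}$. For a symmetric $N\times N$ matrix $C$, put

$$\mathcal L_C\Phi=\sum_{j=1}^p\sum_{k,l=1}^NC_{lk}\,\partial_{jl}\partial_{jk}\Phi .$$

We claim that

$$\mathcal L_C\Phi\le0\quad\text{on }\Omega\text{ whenever }C\succeq0. \tag{2.9}$$

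Let $\xi_0,\eta_0\in\mathbb R^p$ and $\xi,\eta\in\mathbb R^N$ be independent standard normal vectors. Put $\zeta_0=\sigma\xi_0+\sqrt v\,\eta_0$ and $\zeta=\sigma\xi+\sqrt v\,\eta$. Then

$$\Phi(Z)=E\log E\{\pi(\theta+\epsilon\zeta_0+Z\zeta)\mid\xi_0,\xi\}.$$

Fix $e\in\mathbb R^N$ and replace $Z$ by $Z+ue'$, where $u\in\mathbb R^p$. The argument of $\pi$ is shifted by $(e'\zeta)u$, a scalar multiple of $u$. Hence the mean of $\pi$ over a sphere $|u|=r$ is at most its value at $u=0$.

This inequality passes through the inner expectation by Tonelli's theorem, through the logarithm by Jensen's inequality, and then through the outer expectation. The smooth function $u\mapsto\Phi(Z+ue')$ therefore has nonpositive Laplacian at $u=0$. That Laplacian is $\mathcal L_{ee'}\Phi(Z)$, and (2.9) follows by linearity in $C$.

*Step 4: A divergence identity.* We now choose

$$C=P^2+qP,\qquad q=\frac{\operatorname{tr}P+1-\epsilon}{m-1}.$$

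This matrix is positive definite on $\Omega$. Define $(\operatorname{div}C)_{jk}=\sum_l\partial_{jl}C_{lk}$, so that $\operatorname{div}(\varphi C)=\varphi\operatorname{div}C+(\nabla\varphi)C$ for scalar $\varphi$. From $\partial_{jl}P_{ab}=\delta_{la}Z_{jb}+\delta_{lb}Z_{ja}$ we obtain

$$\operatorname{div}P=(N+1)Z,\qquad \operatorname{div}P^2=(N+2)ZP+(\operatorname{tr}P)Z,$$

$$\nabla q=\frac{2Z}{m-1},\qquad \nabla\log\rho=-(m+N)ZP^{-1}+(1-\epsilon)ZP^{-2}.$$

Consequently

$$\begin{aligned}
\rho^{-1}\operatorname{div}(\rho P^2)&=-(m-2)ZP+(m-1)qZ,\\
\rho^{-1}\operatorname{div}(\rho qP)&=-(m-1)qZ+(1-\epsilon)qZP^{-1}+\frac{2}{m-1}ZP.
\end{aligned}$$

The multiples of $Z$ cancel in the sum, which is

$$\rho^{-1}\operatorname{div}(\rho C)=-aZP+(1-\epsilon)qZP^{-1},\qquad a=\frac{m(m-3)}{m-1}>0. \tag{2.10}$$

*Step 5: Integration by parts.* Let $\tau=\operatorname{tr}P+(1-\epsilon)\operatorname{tr}P^{-1}$. Take a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $L\ge1$, the function $\psi_L=\chi(\tau/L)$ has compact support in $\Omega$. We have

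$$\nabla\Phi=2\dot UZ,\qquad ZPZ'=D(D-\epsilon I),\qquad \nabla\tau=2Z-2(1-\epsilon)ZP^{-2},$$

and $ZP^{-1}Z'=I$ when $\epsilon=0$. Integrating $\psi_L\rho\,\mathcal L_C\Phi$ by parts once and using (2.10) gives

$$aE\big[\psi_L\operatorname{tr}\{\dot UD(D-\epsilon I)\}\big]=E[\psi_L\Gamma]-\frac2L\,E\big[\,|\chi'(\tau/L)|\,B\,\big], \tag{2.11}$$

where

$$\begin{aligned}
\Gamma&=\tfrac12\mathcal L_C\Phi+(1-\epsilon)q\operatorname{tr}\dot U,\\
B&=\operatorname{tr}(\dot UZCZ')-(1-\epsilon)\{\operatorname{tr}(\dot UD)+q\operatorname{tr}\dot U\}.
\end{aligned}$$

By (2.6) and (2.9), the continuous function $\Gamma$ is nonpositive. If $\epsilon=0$, it is negative everywhere. If $\epsilon=1$, its value at $Z=0$ is $(1+q)N\operatorname{tr}\dot U(I)<0$. Thus $E[\psi_L\Gamma]$ decreases to a strictly negative limit.

For the last term in (2.11), a lower bound on $B$ suffices. Since $Z'D^{-1}Z\preceq I$, (2.6) gives $\operatorname{tr}(\dot UZCZ')\ge-\kappa\operatorname{tr}C$. The matrix $\dot U+\kappa D^{-1}$ is positive semidefinite with trace at most $\kappa\operatorname{tr}D^{-1}$, so $\operatorname{tr}(\dot UD)\le\kappa\operatorname{tr}D^{-1}\operatorname{tr}D$. Also $\operatorname{tr}C\le2(1+\tau)\operatorname{tr}P$. These bounds give

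$$B\ge-3\kappa(1+\tau)\operatorname{tr}P.$$

Now $\chi'(\tau/L)$ vanishes unless $L\le\tau\le2L$. The right side of (2.11) is therefore at most

$$E[\psi_L\Gamma]+\text{const}\cdot E[\operatorname{tr}P\,1\{\tau\ge L\}].$$

The second term tends to zero, because $E\operatorname{tr}P<\infty$ by Lemma A.1. On the left side, $\operatorname{tr}\{\dot UD(D-\epsilon I)\}\ge-\kappa\operatorname{tr}D$, and this lower bound is integrable. Fatou's lemma now proves (2.8). □

The averaging over the design is essential. Take Case K with $\pi(\theta)=|\theta|^{2-p}$ and $v=\sigma^2=c=1$. Fix $D$, and let $\theta\to\infty$ along an eigenvector for its largest eigenvalue $d_{\max}$. At infinity, $f$ and its first two derivatives have the same leading terms as those of $\pi$. Hence $|\theta|^2$ times (2.7) tends to

$$(p-2)\{(p+2)d_{\max}^2-2\operatorname{tr}D^2\}.$$

This is positive when one eigenvalue is sufficiently larger than the others. For such a fixed design the Bayes estimator is not minimax.

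## 3. Admissibility and the size of the improvement

In this section $\pi(\theta)\propto|\theta|^{2-p}$. We normalize it as $\pi(\theta)=\int_0^\infty\phi_g(\theta)\,dg$, where $\phi_g$ is the $N(0,gI)$ density. Then (2.2) is an average of ridge estimators,

$$\delta_v=\int_0^\infty\Big(W+\frac vgS\Big)^{-1}Wb\;\lambda(g)\,dg, \tag{3.1}$$

with respect to the probability density

$$\lambda(g)\propto|vW^{-1}+gS^{-1}|^{-1/2}\exp\{-\tfrac12b'(vW^{-1}+gS^{-1})^{-1}b\}.$$

A *predictor* is any real function $d$ of the observations, including $\tilde x_1$. Its risk is $E(d-\tilde x_1'\beta)^2$.

**THEOREM 3.1.** *Let $m\ge p+4$ and fix $v>0$. Suppose that $\sigma^2=v$, or that $\sigma^2$ ranges over $[v,\infty)$. In Cases K and U, the predictor $\tilde x_1'\delta_v$ given by (3.1) is minimax and admissible among all predictors. In particular, in Case K, $\delta_v$ is an admissible minimax estimator of $\beta$ under the loss $(\delta-\beta)'\Sigma(\delta-\beta)/\sigma^2$.*

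**PROOF.** Minimaxity follows from Theorem 2.1. For admissibility we use the method of Blyth (1951), with a bound of the type introduced by Eaton (1992). Rescale so that $v=1$. For $M\ge2$, put

$$h_M(g)=\min\{1,(1-\log g/\log M)^+\}.$$

Define a finite prior $\Pi_M$ by setting $\sigma^2=1$ and giving $g$ the measure $h_M^2(g)\,dg$. In Case K, let $\beta\mid g\sim N(0,g\Sigma^{-1})$. In Case U we use the device of Kiefer and Schwartz (1965). Draw $\eta\in\mathbb R^p$, independently of $g$, from the probability density proportional to $(1+|\eta|^2)^{-(m+N)/2}$, and set

$$\beta=\sqrt g\,\eta,\qquad \Sigma=(I+\eta\eta')^{-1}.$$

The joint density of $\eta$ and the regressors is then proportional to $\exp\{-\frac12\operatorname{tr}S-\frac12\eta'S\eta\}$.

In both cases, therefore, the regressors are independent of $g$, and $\theta\sim N(0,gI)$ given $g$ and the regressors. The law of $D$ is still that of Lemma A.1. Substituting $X=|\theta|^2/g$ shows that the resulting density of $\theta$ is

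$$\pi(\theta)\omega^2(\theta),\qquad \omega^2(\theta)=Eh_M^2(|\theta|^2/X),\qquad X\sim\chi^2_{p-2}.$$

Let $\Delta_M$ be the $\Pi_M$-integrated risk of $\tilde x_1'\delta_1$ minus the Bayes risk. We show that $\Delta_M\to0$.

Below, conditional moments given $t$ refer to the posterior under $\pi$ for the given $D$. The posterior means under $\pi\omega^2$ and $\pi$ differ by $\operatorname{Cov}(\theta,\omega^2\mid t)/E(\omega^2\mid t)$. The vector $S^{-1/2}\tilde x_1$ is an independent standard normal vector in Case K, and has length at most one in Case U. Hence

$$\Delta_M\le E\int\frac{|\operatorname{Cov}(\theta,\omega^2\mid t)|^2}{E(\omega^2\mid t)}\,f(t;D)\,dt.$$

Let $\theta$ and $\theta^*$ be independent posterior draws, and put $\omega^*=\omega(\theta^*)$ and $r=|\theta-\theta^*|$. The covariance equals $\frac12E\{(\theta-\theta^*)(\omega-\omega^*)(\omega+\omega^*)\mid t\}$. The Cauchy–Schwarz inequality and symmetry give

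$$\Delta_M\le2\int\pi(\theta)\,E_\theta\big[r^2(\omega-\omega^*)^2\,1\{|\theta^*|\ge|\theta|\}\big]\,d\theta. \tag{3.2}$$

Under $E_\theta$ we first draw $D$, then $t=\theta+z$ with $z\sim N(0,D)$, and then $\theta^*$ from the posterior.

We next verify that

$$\sup_\theta E_\theta\big[r^4\,1\{|\theta^*|\ge|\theta|\}\big]<\infty. \tag{3.3}$$

Condition on $D$ and put $T=\operatorname{tr}D$. We use the Gaussian moment bounds $E|z|^{2k}\le C_kT^k$.

Suppose first that $|\theta|^2\le T$. The posterior is a mixture of normal laws whose means have length at most $|t|$ and whose covariances are at most $D$. The conditional expectation of $r^4$ is thus at most a constant times $T^2$.

Suppose instead that $|\theta|^2>T$. Apply Jensen's inequality to the convex function $x^{1-p/2}$ to bound $f$ from below. For $|\theta^*|\ge|\theta|$ this gives

$$\frac{\pi(\theta^*)}{f(t;D)}\le\Big(\frac{|t|^2+T}{|\theta|^2}\Big)^{p/2-1}\le\Big(3+\frac{2|z|^2}{T}\Big)^{p/2-1}.$$

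The conditional expectation in (3.3) is then at most $E|z+z^*|^4(3+2|z|^2/T)^{p/2-1}$, where $z^*$ is an independent copy of $z$. This is again at most a constant times $T^2$. Since $ET^2<\infty$ for $m\ge p+4$, (3.3) follows.

The function $h_M$ is Lipschitz in $\log g$ with constant $1/\log M$, and vanishes for $g\ge M$. For $|\theta^*|\ge|\theta|$, the triangle inequality in $L^2$ therefore gives

$$(\omega-\omega^*)^2\le\frac{4\log^2(|\theta^*|/|\theta|)}{\log^2M}\Pr(MX>|\theta|^2).$$

Moreover, $\log(|\theta^*|/|\theta|)$ is at most $r/|\theta|$, and is at most $r+\log(1/|\theta|)$ when $|\theta|<1$. By (3.2) and (3.3),

$$\Delta_M\le\frac{\text{const}}{\log^2M}\Big\{\int_{|\theta|<1}\pi(\theta)(1+\log^2|\theta|)\,d\theta+\int_{|\theta|\ge1}\frac{\Pr(MX>|\theta|^2)}{|\theta|^{p}}\,d\theta\Big\}.$$

The first integral is finite and the second is $O(\log M)$. Thus $\Delta_M\to0$.

Finally, suppose that a predictor $d$ has risk nowhere larger than that of $d_0=\tilde x_1'\delta_1$. The risk of $(d+d_0)/2$ is then at most the risk of $d_0$ minus $\frac14E(d-d_0)^2$. Since $\Pi_M\ge\Pi_2$,

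$$\int E(d-d_0)^2\,d\Pi_2\le4\Delta_M\longrightarrow0.$$

So $d=d_0$ almost surely at some parameter value. All the sampling distributions are mutually absolutely continuous, and hence $d=d_0$ almost surely at every parameter value. □

To measure the improvement, we use the following result of Dicker (2016). In Case K, let $p/m\to\gamma\in(0,1)$ as $m\to\infty$, and fix $r>0$. Let $R_*$ be the positive solution of

$$\frac1{R_*}=\frac1r+\frac1{\gamma(1+R_*)}. \tag{3.4}$$

On the sphere $\beta'\Sigma\beta=r\sigma^2$, with $\sigma^2$ known, the minimax value of $R/\sigma^2$ tends to $R_*$. The normalized risk of the ridge estimator $(W+p\Sigma/r)^{-1}Wb$ has the same limit. Our estimators attain this limit without knowledge of $r$.

**THEOREM 3.2.** *In Case K, let $m\to\infty$, $p/m\to\gamma\in(0,1)$ and $\beta'\Sigma\beta=r\sigma^2$ with $r>0$ fixed. Using the harmonic prior, let $\delta$ be either $\delta_{\sigma^2}$ or the estimator (2.3) with $v=w_1/k_1$ and $k_1,k_2\to\infty$. Then $R(\delta)/\sigma^2\to R_*$. In contrast, every estimator $hb$ with a data-dependent scalar $h$ satisfies*

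$$\liminf R(hb)/\sigma^2\ge\frac{\gamma r}{\gamma+(1-\gamma)r}>R_*.$$

**PROOF.** Take $\Sigma=I$ and $\sigma^2=1$. By orthogonal equivariance of $\delta$, we may draw $\beta$ uniformly from its sphere. The eigenvalues $d_i$ of $pD$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. In an eigenbasis,

$$\sqrt p\,t_i=\sqrt{rp}\,\zeta_i/|\zeta|+\sqrt{d_i}\,\xi_i,$$

where $\zeta$ and $\xi$ are independent standard normal vectors. The posterior density of $x=pg$ is proportional to $e^{-p\Lambda(x)/2}$, where

$$\Lambda(x)=\frac1p\sum_i\Big\{\log(vd_i+x)+\frac{pt_i^2}{vd_i+x}\Big\}.$$

Since $v\to1$ in probability, the law of large numbers gives

$$\Lambda(x)-\Lambda(r)=\frac1p\sum_i(u_i-1-\log u_i)+o_P(1),\qquad u_i=\frac{d_i+r}{d_i+x}.$$

The error is uniform in $x\ge0$, because the functions $1/(d_i+x)$ are equicontinuous and vanish uniformly at infinity. The average on the right is $O((x-r)^2)$ near $r$. It is bounded away from zero outside each neighborhood of $r$, and exceeds $\frac12\log x$ for large $x$. Hence the posterior of $x$ concentrates at $r$.

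The coordinates of $\delta_v$ are $t_iE\{x/(x+vd_i)\mid t\}$, and those of the ridge estimator are $t_ir/(r+d_i)$. The damping factor in (2.3) is bounded by two and tends to one in probability. The distance from $\delta$ to the ridge estimator is thus $o_P(1)|t|$, and is at most a constant times $|t|$. Since $E|t|^4$ is bounded, this distance tends to zero in $L^2$. This proves the first assertion.

For any scalar $h$, we have $|hb-\beta|^2\ge r-(\beta'b)^2/|b|^2$. In probability, $\beta'b\to r$ and $|b|^2\to r+\gamma/(1-\gamma)$, so Fatou's lemma gives the stated lower bound. Finally, (3.4) implies $R_*<\gamma(1+R_*)$, and hence $\gamma(1+R_*)<\gamma/(1-\gamma)$. Substitution in (3.4) gives the strict inequality. □

The estimators of Tan and Gleser (1992) for this model are scalar multiples of $b$. For $\gamma=0.9$ and $r=4$, the limiting normalized risk is $9$ for least squares and at least $36/13\approx2.77$ for any scalar multiple. For the estimators of Theorem 3.2 it is about $1.40$.

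## 4. Application to simulation with control variates

Suppose that $n$ independent runs of a simulation produce jointly normal pairs $(y_i,x_i)$ with nonsingular covariance. The $p\ge3$ control variates have known mean $\mu_x$ and covariance $\Sigma$, and the response mean $\mu_y$ is to be estimated. Let $\beta$ and $\sigma^2$ be the slope and residual variance of the regression of $y$ on $x$.

Compute $W$, $b$ and $w$ from the centered sample. If $\Sigma$ is known, take $S=\Sigma$. Otherwise take

$$S=\sum_i(x_i-\mu_x)(x_i-\mu_x)',$$

where the sum includes the $n$ runs and any further independent draws of the control variates alone. For an estimator $\delta$ of the slope, put

$$\hat\mu(\delta)=\bar y-\delta'(\bar x-\mu_x).$$

An estimator of $\mu_y$ is *translation equivariant* if adding a constant to every response adds the same constant to the estimate.

**THEOREM 4.1.** *Put $m=n-1$.*

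(i) *Let $n\ge p+3$. Let $\delta$ be (2.2) with $\sigma^2\ge v$, or (2.3) with $\sigma^2$ unrestricted. Then $\hat\mu(\delta)$ is unbiased, and*

$$\operatorname{Var}\hat\mu(\delta)<\operatorname{Var}\hat\mu(b)=\frac{\sigma^2}{n}\,\frac{n-2}{n-p-2}.$$

(ii) *Let $n\ge p+5$, and suppose that $\sigma^2=v$ or that $\sigma^2$ ranges over $[v,\infty)$. With $\delta_v$ given by (3.1), $\hat\mu(\delta_v)$ is admissible under squared error among translation equivariant estimators.*

*Both assertions hold whether $\Sigma$ is known or unknown.*

**PROOF.** Apply to the runs an orthogonal matrix whose first row is $n^{-1/2}(1,\dots,1)$. The other rows produce a sample of size $m$ from (1.1). The first row produces

$$\tilde x_1=\sqrt n(\bar x-\mu_x),\qquad \sqrt n(\bar y-\mu_y)=\tilde x_1'\beta+e.$$

Here $e\sim N(0,\sigma^2)$ is independent of that sample and of all the regressors. The translation equivariant estimators are exactly those of the form $\bar y-d/\sqrt n$ with $d$ a predictor. Their mean squared error is

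$$n^{-1}\{\sigma^2+E(d-\tilde x_1'\beta)^2\}.$$

Our estimators $\delta$ are unchanged when $\tilde x_1$ changes sign. Hence $E\tilde x_1'(\delta-\beta)=0$, which proves unbiasedness. The remaining assertions follow from Theorems 2.1, 2.2 and 3.1. □

When $\Sigma$ is unknown and there are no extra draws, (3.1) takes a simple form. With $h=n(\bar x-\mu_x)'W^{-1}(\bar x-\mu_x)$,

$$\hat\mu(\delta_v)=\alpha\bar y+(1-\alpha)\hat\mu(b),\qquad \alpha=\int_0^\infty\frac{v(1+h)}{v(1+h)+g}\,\lambda(g)\,dg.$$

Like the adaptive estimators of Tan and Gleser (1992), this is a compromise between the crude and the controlled estimate. Its weight also depends on the observed imbalance $\bar x-\mu_x$.

## 5. Comments

1. The freedom in the choice of $\pi$ allows uncertainty about which control variates are useful. Let $V_1,\dots,V_k$ be affine subspaces with codimensions $p_j\ge3$, and let $a_j>0$. Then
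$$\pi(\theta)=\sum_ja_j\operatorname{dist}(\theta,S^{1/2}V_j)^{2-p_j}$$
is superharmonic. Taking each $V_j$ to be a submodel gives a random-design version of the multiple shrinkage estimator of George (1986). Theorems 2.1, 2.2 and 4.1(i) apply to it.

2. In Case U, Section 2 uses normality of the regressors only to show that their $(m+N)\times p$ matrix has full rank and a law invariant under orthogonal transformations of the rows. Theorems 2.1 and 2.2 hold for every design with these two properties. Examples include normal regressors multiplied by a common random scale.

3. Some questions of admissibility remain open. When $\sigma^2$ ranges over $(0,\infty)$, we prove that (2.3) is minimax, but we do not claim that it is admissible. A natural candidate for an admissible minimax rule is the Bayes rule for the joint Stein prior, which Maruyama and Strawderman (2023) treated for a normal mean. Theorem 3.1 does not cover $m=p+2$ or $m=p+3$, and Theorem 4.1(ii) makes no comparison with estimators that are not translation equivariant.

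## Appendix

**LEMMA A.1.** *The matrix $D$ is independent of $S$ and has the law of $\epsilon I+ZZ'$ under (2.4). Moreover, $E\operatorname{tr}D<\infty$ for $m\ge p+2$, and $E(\operatorname{tr}D)^2<\infty$ for $m\ge p+4$.*

**PROOF.** In Case K, $D$ is inverse Wishart, with density proportional to $|D|^{-(m+p+1)/2}e^{-\operatorname{tr}D^{-1}/2}$. A square matrix $Z$ with density $G(ZZ')$ induces a density proportional to $|D|^{-1/2}G(D)$ for $D=ZZ'$. This gives (2.4).

In Case U, let $X$ be the $(m+N)\times p$ matrix of all the regressors. Its law is invariant under left multiplication by orthogonal matrices. Hence $XS^{-1/2}$ is uniform on the matrices with orthonormal columns, and is independent of $S$. The Gram matrix of its first $m$ rows is $D^{-1}$. Thus $D$ is independent of $S$, and its law is orthogonally invariant and free of $\Sigma$.

Now take $\Sigma=I$ and $Z=W^{-1/2}(\tilde x_1,\dots,\tilde x_N)$. Given $W$, the density of $Z$ is a constant times $|W|^{N/2}e^{-\operatorname{tr}(WZZ')/2}$. Integrating over $W$ gives (2.4). The matrices $I+ZZ'$ and $D$ have the same eigenvalues, and both have orthogonally invariant laws. Their laws therefore agree.

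For the moments, note that in Case K each diagonal entry of $D$ is distributed as $1/\chi^2_{m-p+1}$. In Case U, $\operatorname{tr}D=p+\sum_j\tilde x_j'W^{-1}\tilde x_j$, and each summand is a ratio of independent $\chi_p^2$ and $\chi^2_{m-p+1}$ variables. □

**LEMMA A.2.** *Let $\pi$ be positive, nonconstant and superharmonic on $\mathbb R^p$, $p\ge3$. For positive definite $V$, the function $f(t;V)$ is finite and smooth. It is nonconstant in $t$, and*

$$\Delta_tf\le0,\qquad \nabla_t^2\log f\succeq-V^{-1}.$$

*The function $\log f$ and each of its derivatives in $(t,V)$ grow at most polynomially in $t$, locally uniformly in $V$.*

**PROOF.** The averages of $\pi$ over balls centered at the origin are finite and nonincreasing in the radius. Hence $\int_{|u|\le r}\pi(u)\,du=O(r^p)$ as $r\to\infty$. It follows that $f$ is smooth and that $f$ and its derivatives are $O((1+|t|)^p)$, locally uniformly in $V$.

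The minimum principle gives $\pi(u)\ge c\min(1,|u|^{2-p})$ for some $c>0$. So $f(t;V)\ge c'(1+|t|)^{2-p}$, locally uniformly in $V$. Together these bounds prove the growth assertion.

Convolution preserves superharmonicity, and $f$ is nonconstant by completeness of the normal location family. Finally, $\nabla_t^2\log f=V^{-1}\operatorname{Cov}(\theta\mid t)V^{-1}-V^{-1}$. □

## REFERENCES

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables, *Ann. Statist.*, **1**, 312–321.

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss, *Ann. Statist.*, **4**, 223–226.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

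Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression, *Ann. Statist.*, **18**, 471–493.

Dicker, L. H. (2011). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models, arXiv:1102.2952.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension, *Bernoulli*, **22**, 1–37.

Eaton, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains, *Ann. Statist.*, **20**, 1147–1179.

George, E. I. (1986). Minimax multiple shrinkage estimation, *Ann. Statist.*, **14**, 188–205.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss, *Ann. Statist.*, **34**, 78–91.

Haff, L. R. (1979). An identity for the Wishart distribution with applications, *J. Multivariate Anal.*, **9**, 531–544.

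Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems, *Ann. Math. Statist.*, **36**, 747–770.

Kobayashi, K. and Komaki, F. (2008). Bayesian shrinkage prediction for the regression problem, *J. Multivariate Anal.*, **99**, 1888–1905.

Maruyama, Y. (2003). Admissible minimax estimators of a mean vector of scale mixtures of multivariate normal distributions, *J. Multivariate Anal.*, **84**, 274–283.

Maruyama, Y., Brown, L. D. and George, E. I. (2022). Ensemble minimaxity of James–Stein estimators, arXiv:2206.10856.

Maruyama, Y. and Strawderman, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators, *Ann. Statist.*, **33**, 1753–1770.

Maruyama, Y. and Strawderman, W. E. (2023). On admissible estimation of a mean vector when the scale is unknown, *Bernoulli*, **29**, 153–180.

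Stein, C. (1960). Multiple regression, *Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling*, Stanford University Press, California.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

Takada, Y. (1979). A family of minimax estimators in some multiple regression problems, *Ann. Statist.*, **7**, 1144–1147.

Tan, M. and Gleser, L. J. (1992). Minimax estimators for location vectors in elliptical distributions with unknown scale parameter and its application to variance reduction in simulation, *Ann. Inst. Statist. Math.*, **44**, 537–550.

Zidek, J. (1978). Deriving unbiased risk estimators of multinormal mean and regression coefficient estimators using zonal polynomials, *Ann. Statist.*, **6**, 769–782.
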